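# Accelerated Gossip on Directed Random Networks: the Euler–Poisson–Darboux Limit and an Anomalous Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On symmetric lattices, the Jacobi polynomial iteration spreads information at linear speed and scales to the Euler–Poisson–Darboux (EPD) equation. We study what happens when communications are directed and random. Our networks are doubly stochastic matrices $W$ on $\mathbb Z^d$ or on tori, $d\ge2$, built from bounded directed cycles with i.i.d. weights bounded away from zero. We prove that a restarted Jacobi iteration, applied to a power of $W$, converges in probability to the fundamental solution of the EPD equation, with a radius of order $n/(\log n)^{1/d}$ after $n$ rounds. On a torus of side $N$, with high probability, it reaches accuracy $\varepsilon$ in $O(N(\log N)^{1/d}\log(1/\varepsilon))$ rounds. With another tuning, its mean-square error on $\mathbb Z^d$ is $O(n^{-d(d+1)/(d+2)})$.

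This exponent is the best that polynomial gossip algorithms can guarantee over the class. More precisely, suppose that the weights have a density bounded below and that a cycle of non-zero area is present in both orientations. Then every polynomial algorithm misses the symmetric rate $n^{-d}$ by a power of $n$, however weak the asymmetry is, and the exponent of our lower bound tends to $d(d+1)/(d+2)$ as the asymmetry grows. The obstruction comes from rare vortices, which do not affect the homogenization of the heat equation.

## 1. Introduction

In a gossip algorithm, the nodes of a network estimate the average of their values $x_0(v)$ by communicating with their neighbors. One round of communication is a multiplication by a doubly stochastic matrix $W$. Simple gossip (Boyd et al., 2006) outputs $W^nx_0$. On a $d$-dimensional network it averages over a radius $\sqrt n$, so that its mean-square error on i.i.d. data is of order $n^{-d/2}$.

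A *polynomial* gossip algorithm outputs $P(W)x_0$, where $\deg P\le n$ and $P(1)=1$. For symmetric $W$, Berthier, Bach and Gaillard (2020) showed that Jacobi polynomials improve the exponent from $d/2$ to $d$. Berthier and Li (2022) explained this through a scaling limit. For symmetric, aperiodic and translation-invariant $W$, the Jacobi iteration converges to the EPD equation
$$\partial_{tt}u+\frac{d+1}{t}\partial_tu=\nabla\cdot(Q\nabla u),$$
whose fundamental solution is the uniform density on a growing ellipsoid:
$$u(t,y)=\frac{\mathbf 1_{\{\langle y,Q^{-1}y\rangle\le t^2\}}}{|B(0,1)|(\det Q)^{1/2}\,t^d}.\tag{1}$$
They left open whether symmetry is needed, and whether the EPD equation homogenizes in disordered networks as the heat equation does.

We treat networks that are both disordered and non-symmetric. Simple gossip still has a Gaussian limit on them (Deuschel and Kösters, 2008). However, $W$ is not normal and its spectrum is complex, while accelerating polynomials grow exponentially away from the real axis.

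**Contributions.** We consider networks in dimension $d\ge2$ made of bounded directed cycles with i.i.d. weights bounded away from zero (Section 2).

Our first contribution is an algorithm that converges to (1) in $\ell^2$ on these networks (Theorem 1). It only multiplies by $W$, never by its transpose, and it stores three numbers per node. With high probability, it averages a torus of side $N$ to a fixed accuracy in $O(N(\log N)^{1/d})$ rounds. This is within a factor $(\log N)^{1/d}$ of the diameter.

Our second contribution is to find the cost of disorder. Let $\mathcal E_n^*$ be the smallest mean-square error of a polynomial algorithm of degree $n$ on $\mathbb Z^d$. We prove (Theorems 2 and 3)
$$(\log n)^{-C}\,n^{-\frac{d(d+1)}{d+1+\kappa}}\ \le\ \mathcal E_n^*\ \le\ C\,n^{-\frac{d(d+1)}{d+2}}.$$
The upper bound holds for the whole class. The lower bound requires a density bounded below for the weights, and a cycle of non-zero area present in both orientations. The number $\kappa\in(0,1)$ tends to $1$ as the asymmetry grows. Thus $d(d+1)/(d+2)$ is the exact worst-case exponent. In the plane it equals $3/2$, halfway between simple gossip and symmetric accelerated gossip.

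In particular, there are networks on which the heat equation homogenizes, but no polynomial algorithm converges in mean square to (1) at linear speed. Our lower bounds concern polynomial algorithms only. They do not cover protocols that learn the network and route messages through it.

**Structure of the paper.** Section 2 defines the model. Section 3 derives the algorithm and the exponent heuristically, and discusses related work. Section 4 states the results, which are proved in Appendices A–D.

**Notation.** We write $\|\cdot\|$ for the $\ell^2$ norm and the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\mathbf 1_v$ for the indicator of the node $v$. Frequencies $\xi$ belong to $[-\pi,\pi)^d$. The positive constants $c,C$ depend only on the cycles and on the law of the weights.

## 2. Setting

**Directed lattices with random weights.** Fix $d\ge2$ and finitely many directed cycles $\gamma_i=(v_{i,j})_{j\in\mathbb Z/r_i\mathbb Z}$, each made of $r_i\ge2$ distinct points of $\mathbb Z^d$. We assume that their steps generate $\mathbb Z^d$. The translate $x+\gamma_i$ carries a weight $\omega_i(x)$. The vectors $\omega(x)=(\omega_i(x))_i$ are i.i.d., with values in a box
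$$\Omega=\prod_i[\omega_i^-,\omega_i^+],\qquad \omega_i^->0,\qquad\sum_ir_i\omega_i^+\le\tfrac12 .$$
We set $W=\mathrm{Id}-\mathcal L$, where
$$\langle g,\mathcal Lf\rangle=\sum_{x,i}\omega_i(x)\sum_j\overline{g(x+v_{i,j})}\,\big(f(x+v_{i,j})-f(x+v_{i,j+1})\big).$$
For $v\ne w$, the entry $W(v,w)$ is the total weight of the cycles that step from $v$ to $w$. The matrix $W$ is doubly stochastic and its diagonal is at least $1/2$. The same definition applies on the torus $(\mathbb Z/N\mathbb Z)^d$ for large $N$.

For example, each unit square of $\mathbb Z^2$ may carry a clockwise and a counterclockwise weight, all independent and uniform on $[1/32,1/16]$.

**Goal.** Let $\mathcal P_n$ be the set of polynomials of degree at most $n$ with $P(1)=1$. If the initial values are i.i.d. with variance one, the mean-square error per node of $P(W)x_0$, as an estimate of their expectation, is
$$\mathcal E_N(P)=N^{-d}\|P(W)\|_{\rm HS}^2\ \text{ on the torus},\qquad\mathcal E(P)=\mathbb E\|P(W)\mathbf 1_0\|^2\ \text{ on }\mathbb Z^d.$$
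By the ergodic theorem, $\mathcal E(P)$ is also the spatial average of the error in almost every infinite network. We set $\mathcal E_n^*=\inf_{\mathcal P_n}\mathcal E$.

Fix $C_0$ so that, for $P\in\mathcal P_n$, the vector $P(W)\mathbf 1_0$ is supported in a ball of radius $C_0n/3$ and depends only on the weights in this ball. It then has the same law on $\mathbb Z^d$ and on all tori with $N\ge C_0n$. For these tori, $\mathcal E(P)=\mathbb E\,\mathcal E_N(P)$. As the entries of $P(W)\mathbf 1_v$ sum to one, we always have
$$\|P(W)\mathbf 1_v\|^2\ge cn^{-d}.\tag{2}$$

## 3. Heuristic Derivations and Discussions

The arguments of this section are not proofs. Only the definition (3) is used later.

### 3.1. Vortices and the exponent

Consider a region of diameter $L$ in which the cycles favor one orientation. Mass circulates along its boundary, and we call it a *vortex*. It appears with probability $e^{-CL^d}$, and it gives $\mathcal L$ a non-real eigenvalue of modulus about $L^{-2}$.

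A polynomial that imitates the EPD equation up to radius $R$ behaves like a Bessel function of $R\sqrt\lambda$. It therefore amplifies this eigenmode by $e^{cR/L}$. In mean square, the vortex is harmful when $R/L\gtrsim L^d$.

We can erase the vortices smaller than $L$ by replacing $W$ with $W^{L^2}$. One step then costs $L^2$ rounds and moves information by $L$, so that $R\approx n/L$. Balancing the two relations gives
$$L\approx n^{1/(d+2)},\qquad R\approx n^{(d+1)/(d+2)},$$
and the error is $R^{-d}$. A typical torus of side $N$ has no vortex larger than $C(\log N)^{1/d}$, so this value of $L$ is enough there.

### 3.2. The restarted Jacobi iteration

The matrix $W^{L^2}$ is still not symmetric. Homogenization only confines its spectrum to a cusp around the real axis, and the Jacobi polynomials are large in this cusp. We damp them by restarts.

Let $\pi_k$ be the Jacobi polynomial of degree $k$ and parameters $(d/2,0)$, normalized by $\pi_k(1)=1$. For a small $b>0$, define
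$$p_k=\pi_k\prod_{j=1}^k\pi_{k_j},\qquad k_j=\big\lceil(k/j)^{1/(1+b)}\big\rceil,\qquad P_{k,L}(w)=p_k\big(w^{L^2}\big).\tag{3}$$
In words, we run the three-term Jacobi recursion with the matrix $W^{L^2}$ for $k$ steps, and restart it for $k_1,\dots,k_k$ steps. We have $\deg p_k\le K_0k$ with $K_0=3+1/b$. The restarts thus cost a constant factor. Since $\sum_jk_j^2=o(k^2)$, they do not change the scaling limit. The product follows Ingham's (1934) construction of rapidly decaying functions of exponential type.

### 3.3. Related work

Chebyshev methods for non-symmetric matrices enclose the spectrum in an ellipse (Manteuffel, 1977). Montijano et al. (2013) applied them to consensus, and Kruzick and Moura (2018) designed filters numerically for random directed graphs. Potential theory describes the rates available from a given enclosure (Driscoll et al., 1998). A sector of half-angle $\theta$ leads to about $N^{\pi/(\pi-\theta)}$ rounds on our tori, which approaches $N^2$ for strong asymmetry. The idea of taking powers of a chain until it is nearly reversible, and accelerating afterwards, appears in the quantum algorithms of Claudon et al. (2025).

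Invariance principles for random walks with a cycle representation are due to Deuschel and Kösters (2008) and Deuschel et al. (2024). We need a quantitative estimate in operator norm, with failure probability exponentially small in $L^d$. It is in the spirit of Armstrong, Kuusi and Mourrat (2019), and we prove it directly. The combination of Meyers' estimate with concentration goes back to Naddaf and Spencer (1998).

Complex spectra of random advection operators were studied by Chalker and Wang (1997). Our vortices are a complex analogue of Lifshitz tails, and $n^{1/(d+2)}$ is also the length scale in the trapping problem of Donsker and Varadhan (1975).

### 3.4. Open problems

We determine the worst-case exponent over the class, but not the exact exponent of each law. We show that a power of $\log N$ is unavoidable on tori of at least quasi-polynomial size in $n$. We do not know whether it is unavoidable when $N$ is polynomial in $n$.

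## 4. Rigorous convergence results

### 4.1. Convergence to the Euler–Poisson–Darboux equation

**Theorem 1 (Local convergence).** *In the setting of Section 2, there exist $b>0$, a positive definite matrix $Q$ and a sequence $\varepsilon_k\to0$ with the following property. Let $C\le L\le k$ be integers, $R=kL$ and $N\ge CR$. On the torus of side $N$, with probability at least $1-CN^{2d+1}e^{-cL^d}$,*
$$\frac1{N^d}\sum_{v,w}\big(P_{k,L}(W)(v,w)-u(R,v-w)\big)^2\le\frac{\varepsilon_k}{R^d},\tag{4}$$
*and $P_{k,L}(W)$ is within $\varepsilon_k$, in operator norm, of the Fourier multiplier $\hat u(R,\xi)$.*

Here $v-w$ stands for its shortest representative.

**Corollary 1 (Typical networks).** *For large $n$ and $N$, the parameters of $P=P_{k,L}$ can be chosen to obtain each of the following.*

1. *On $\mathbb Z^d$: $P\in\mathcal P_n$, $R\asymp n(\log n)^{-1/d}$, and $R^d\|P(W)\mathbf 1_0-u(R,\cdot)\|^2\to0$ in probability.*
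2. *If $n\le N\le\exp(n^{d/(d+2)})$: $P\in\mathcal P_n$, and $\mathcal E_N(P)\le Cn^{-d}\log N$ with probability at least $1-1/N$.*
3. *With probability at least $1-1/N$, for all $x_0$ and $\varepsilon\in(0,1/2)$, iterating $P(W)$ reduces the $\ell^2$ distance to the average by a factor $\varepsilon$ within $CN(\log N)^{1/d}\log(1/\varepsilon)$ rounds.*

**Theorem 2 (Mean-square convergence).** *On $\mathbb Z^d$, for large $n$, there is a polynomial $P=P_{k,L}\in\mathcal P_n$ with $R\asymp n^{(d+1)/(d+2)}$ such that*
$$\mathbb E\|P(W)\mathbf 1_0-u(R,\cdot)\|^2=o(R^{-d}).$$
*In particular, $\mathcal E_n^*\le Cn^{-d(d+1)/(d+2)}$.*

**Remark 1.** If the weights are deterministic, the event used in the proof of Theorem 1 always holds, and $L$ can be kept constant. The speed is then linear even if $W$ is not symmetric. Asymmetry alone does not cause the slowdown.

### 4.2. Lower bounds for all polynomial algorithms

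**Assumption (V).** The box $\Omega$ has non-empty interior, and $\omega(0)$ has a density bounded below by a positive constant on $\Omega$. The cycle $\gamma_2$ is the reversal of $\gamma_1$, and
$$J=\sum_j\big(v_{1,j+1}v_{1,j}^\top-v_{1,j}v_{1,j+1}^\top\big)\ne0.$$

Up to sign, the entries of $J$ are twice the areas of the planar projections of $\gamma_1$. Let $\omega^\circ$ be the center of $\Omega$, let $\mathbf e=(1,-1,0,\dots,0)$, and let $h_0$ be the largest $h$ with $\omega^\circ+h\mathbf e\in\Omega$. We measure the asymmetry by
$$\Lambda=h_0\|S^{-1/2}JS^{-1/2}\|>0,\qquad S=\tfrac12\sum_{i,j}\omega_i^\circ(v_{i,j+1}-v_{i,j})(v_{i,j+1}-v_{i,j})^\top.$$

**Theorem 3 (Lower bound).** *Assume (V). There is $\kappa=\kappa(\Lambda)\in(0,1)$, with $\kappa\to1$ as $\Lambda\to\infty$, such that the following holds for all large $n$ and all $P\in\mathcal P_n$.*

1. *If $C_0n\le N\le\exp(n^{d/(d+1+\kappa)})$, then with probability at least $1/2$,*
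$$\mathcal E_N(P)\ge n^{-d}(\log N)^\kappa(\log n)^{-C}.$$
2. *On $\mathbb Z^d$, $\ \mathcal E(P)\ge n^{-d(d+1)/(d+1+\kappa)}(\log n)^{-C}$.*

No restriction is placed on the memory needed to evaluate $P$, and $P$ may depend on the law of the weights.

### 4.3. Application: the sharp exponent

**Corollary 2.** *Taking the infimum over all the models of Section 2,*
$$\inf\ \liminf_{n\to\infty}\frac{\log(1/\mathcal E_n^*)}{\log n}=\inf\ \limsup_{n\to\infty}\frac{\log(1/\mathcal E_n^*)}{\log n}=\frac{d(d+1)}{d+2}.$$
*The same holds over the models with nearest-neighbor links only.*

*Proof.* By Theorems 2 and 3, it suffices to find nearest-neighbor models that satisfy (V) with $\Lambda\to\infty$. Let $\gamma_1,\gamma_2$ be the two orientations of the boundary of a lattice square of side $r$, with weights uniform on $[\frac1{64r},\frac1{32r}]$. Add the $d$ two-point cycles along the coordinate axes, with weights uniform on $[\frac1{16d},\frac1{8d}]$. Take all weights independent. Then $S\asymp\mathrm{Id}$, $\|J\|=2r^2$ and $h_0=1/(128r)$, so $\Lambda\asymp r$. ∎

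## References

- S. Armstrong, T. Kuusi, J.-C. Mourrat. *Quantitative Stochastic Homogenization and Large-Scale Regularity*. Springer, 2019.
- R. Berthier, F. Bach, P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.*, 2020.
- R. Berthier, M. Li. Acceleration of gossip algorithms through the Euler–Poisson–Darboux equation. arXiv:2202.10742, 2022.
- S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory*, 2006.
- J. Chalker, Z. J. Wang. Diffusion in a random velocity field: spectral properties of a non-Hermitian Fokker–Planck operator. *Phys. Rev. Lett.*, 1997.
- B. Claudon, J.-P. Piquemal, P. Monmarché. Quantum speedup for nonreversible Markov chains. arXiv:2501.05868, 2025.
- M. Crouzeix. Numerical range and functional calculus in Hilbert space. *J. Funct. Anal.*, 2007.
- J.-D. Deuschel, H. Kösters. The quenched invariance principle for random walks in random environments admitting a bounded cycle representation. arXiv:0806.2525, 2008.
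- J.-D. Deuschel, M. Slowik, W. Weng. Quenched invariance principle for random walks in random environments admitting a cycle decomposition. arXiv:2411.06861, 2024.
- M. Donsker, S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.*, 1975.
- T. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.*, 1998.
- A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.
- S. Kruzick, J. Moura. Optimal filter design for consensus on random directed graphs. arXiv:1802.10152, 2018.
- T. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. *Numer. Math.*, 1977.
- E. Montijano, J. I. Montijano, C. Sagüés. Chebyshev polynomials in distributed consensus applications. *IEEE Trans. Signal Process.*, 2013.
- A. Naddaf, T. Spencer. Estimates on the variance of some homogenization problems. Preprint, 1998.
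- G. Szegő. *Orthogonal Polynomials*. AMS, 1939.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## Appendix A. Homogenization of the resolvent

### A.1. Deterministic estimates

Let $Df(x)$ be the list of the vectors $(f(x+v_{i,j}))_j$, each with its mean subtracted. Then
$$\mathcal L=D^*aD,\qquad a(x)=\bigoplus_i\omega_i(x)(\mathrm{Id}-\mathsf C_i),$$
where $\mathsf C_i$ is the cyclic shift on vectors of mean zero. Thus $\|a\|\le C$ and $\operatorname{Re}a\ge c$. Since the steps generate $\mathbb Z^d$, the symbol of $D$ satisfies $|\hat D(\xi)|\asymp|\xi|$.

A point $\lambda$ of the numerical range of $\mathcal L$ therefore satisfies $|\lambda|\le C\operatorname{Re}\lambda$. It also satisfies $|\lambda|^2\le\operatorname{Re}\lambda$, because $\mathrm{Id}-2\mathcal L$ is doubly stochastic and hence a contraction. So $|\lambda|\le 1$ and, for some $c_0\in(0,1)$,
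$$|1-\lambda|\le1-c_0|\lambda|.\tag{5}$$

For $\ell\ge1$, put $D_\ell f=(f,\ell Df)$ and $\|f\|_{1,\ell}=\|D_\ell f\|$, and let $\|\cdot\|_{-1,\ell}$ be the dual norm. With $\tilde a=1\oplus a$, define
$$X_\ell=(1+\ell^2\mathcal L)^{-1}=(D_\ell^*\tilde aD_\ell)^{-1}.$$
This matrix is doubly stochastic, and coercivity gives
$$\|X_\ell f\|_{1,\ell}+\|X_\ell^* f\|_{1,\ell}\le C\|f\|_{-1,\ell}.\tag{6}$$

**Lemma 1.** *The following holds for all weights in $\Omega$.*

*(a) If $\psi$ is real, bounded and $(c/\ell)$-Lipschitz, then $\|e^\psi D_\ell X_\ell f\|\le C\|e^\psi f\|$. Moreover, the numerical range of $e^\psi\mathcal Le^{-\psi}$ lies in $\{|\lambda|\le2,\ \ell^2|\lambda|\le C_*(1+\ell^2\operatorname{Re}\lambda)\}$ for a constant $C_*$.*

*(b) For some $p>2$, $\|D_\ell X_\ell f\|_p\le C\|f\|_p$.*

*(c) On a torus with $N\ge\ell$, the Schatten norm satisfies $\|X_\ell\|_{S_{2d}}^{2d}\le C(N/\ell)^d$.*

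*Proof.* (a) This is the Combes–Thomas argument. Let $\psi$ be $\rho$-Lipschitz with $\rho\le1$. Then $e^{\mp\psi(x)}D(e^{\pm\psi}f)(x)-Df(x)$ is bounded by $C\rho$ times the maximum of $|f|$ near $x$. Hence
$$|\langle f,(e^\psi\mathcal Le^{-\psi}-\mathcal L)f\rangle|\le C\rho\|f\|\,\|Df\|+C\rho^2\|f\|^2 .$$
For $\rho\ell$ small, $1+\ell^2e^\psi\mathcal Le^{-\psi}$ is still bounded and coercive for $\|\cdot\|_{1,\ell}$. Both claims follow.

(b) This is Meyers' argument. The orthogonal projection $\Pi$ on the range of $D_\ell$ has symbol $zz^*/|z|^2$, where $z=(1,\ell\hat D(\xi))$. Its derivatives of order $j$ are $O(|\xi|^{-j})$, uniformly in $\ell$. By Mikhlin's theorem and transference, $\Pi$ is bounded on $\ell^4$ uniformly in $\ell$ and $N$. By interpolation, its $\ell^p$ norm tends to $1$ as $p\downarrow2$.

The field $G=D_\ell X_\ell f$ satisfies $G=\Pi[(1-t\tilde a)G+t(f,0)]$ for every $t$. For a small fixed $t>0$ we have $\|1-t\tilde a\|\le1-c$. The first term can then be absorbed for $p$ close to $2$.

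(c) By (6), $X_\ell$ is the product of $(D_\ell^*D_\ell)^{-1/2}$ and a bounded operator. Finally, $\sum_\xi(1+\ell^2|\xi|^2)^{-d}\le C(N/\ell)^d$. ∎

### A.2. Fluctuations and mean

We now work on the torus, with an integer $\ell\le N$, and we set $M_\ell=\mathbb EX_\ell$.

**Lemma 2.** *There is $A\ge d$ such that, for $\eta\in(0,1]$ and every deterministic $f$,*
$$\mathbb P(\|X_\ell-M_\ell\|>C\eta)\le CN^{2d}e^{-c\eta^A\ell^d},\qquad\mathbb E\|(X_\ell-M_\ell)f\|\le C\ell^{-d/A}\|f\|.$$

*Proof.* Let $\sigma=\frac12-\frac1p$, $A_0=2d+(2d+1)/\sigma$ and $A=2A_0+1$. We may assume $\eta^A\ell^d\ge1$, so that $\eta\ell\ge1$. Partition the torus into boxes $U$ with sides comparable to $\eta\ell$. Let $\phi_U$ be their normalized indicators, and let $\Pi_0$ be the projection on their span. The Poincaré inequality and (6) give $\|X_\ell-\Pi_0X_\ell\Pi_0\|\le C\eta$.

By Lemma 1(a), the entries $F_{UV}=\langle\phi_U,X_\ell\phi_V\rangle$ are at most $Ce^{-c\operatorname{dist}(U,V)/\ell}$. By Schur's test, the pairs at distance more than $\ell/\eta$ contribute at most $C\eta$ to the operator norm. Each row and column has at most $C\eta^{-2d}$ other entries.

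Fix one of these entries. Let $B$ be the set of sites within $\ell/\eta$ of $V$, so that $c\ell^d\le|B|\le C\eta^{-2d}|V|$. Suppose that $\omega$ and $\omega'$ differ on a set $Y$. The resolvent identity, (6), Hölder's inequality and Lemma 1(a,b) give
$$|F_{UV}(\omega)-F_{UV}(\omega')|\le C\|\mathbf 1_YD_\ell X_\ell\phi_V\|\le C\Big(\frac{|Y\cap B|}{|V|}\Big)^\sigma+Ce^{-c/\eta}.$$
This is at most $C\eta^{2d+1}$ when $|Y\cap B|\le\eta^{A_0}|B|$. In particular, we may freeze the weights outside $B$.

We use concentration for the Hamming distance (Talagrand, 1995, Section 2.1). In a product of $m$ probability spaces, the points at distance more than $tm$ from a set of measure at least $1/2$ have measure at most $2e^{-t^2m}$. Apply this to the two half-level sets at a median. We find that $F_{UV}$ is within $C\eta^{2d+1}$ of a constant, outside an event of probability
$$4\exp(-c\eta^{2A_0}\ell^d)\le4e^{-c/\eta}.$$
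Since $|F_{UV}|\le1$, we may take this constant to be $\mathbb EF_{UV}$, and the standard deviation of $F_{UV}$ is at most $C\eta^{2d+1}$.

A union bound and Schur's test prove the first claim. For the second, take $\eta=\ell^{-d/A}$, use Minkowski's inequality in each row, and apply Schur's test to the matrix of standard deviations. ∎

**Lemma 3.** *There is a positive definite form $q(\xi)=\frac12\langle\xi,Q\xi\rangle$ with the following property. Let $\bar{\mathcal L}$ be the multiplier $\min(q(\xi),1)$ and $\bar X_\ell=(1+\ell^2\bar{\mathcal L})^{-1}$. Then $\|M_\ell-\bar X_\ell\|\le C\ell^{-c}$.*

*Proof.* On $\mathbb Z^d$, run the walk with generator $-\mathcal L$ from $0$ until an independent exponential time of mean $\ell^2$. Given the weights, its final position $Z$ has law $X_\ell(0,\cdot)$. Averaging the starting point over a cube of side $\ell$ and using Lemma 1(a) gives $\mathbb P(|Z|>t)\le Ce^{-ct/\ell}$.

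The drift $\mathsf d(v)=\sum_wW(v,w)(w-v)$ has mean zero, since the cycles are closed. Stationarity and double stochasticity give
$$\mathbb EZ=\ell^2\,\mathbb E\sum_vX_\ell(0,v)\mathsf d(v)=\ell^2\,\mathbb E\Big[\mathsf d(0)\sum_vX_\ell(-v,0)\Big]=0.$$
Hence, for a quadratic form $0\le q_\ell(\xi)\le C|\xi|^2$,
$$m_\ell(\xi):=\mathbb Ee^{i\xi\cdot Z}=1-\ell^2q_\ell(\xi)+O(\ell^3|\xi|^3).\tag{7}$$

On the torus, $M_\ell$ is a multiplier $m_\ell^N(\xi)$, and (6) gives
$$|m_\ell^N(\xi)|\le C(1+\ell^2|\xi|^2)^{-1}.\tag{8}$$
The walks on $\mathbb Z^d$ and on the torus can be coupled until they reach distance $N/4$. From any site, the walk stops before its next jump with probability at least $(1+\ell^2)^{-1}$. The tail bound on $Z$ thus yields $|m_\ell^N-m_\ell|\le C\ell^2e^{-cN/\ell}$.

Take an integer $\ell'\le N$ such that $\rho=\ell'/\ell$ is within a factor $8$ of $\ell^{d/(3A)}$. Apply the identity
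$$X_{\ell'}=\rho^{-2}X_\ell+(1-\rho^{-2})X_{\ell'}X_\ell$$
to a plane wave, and take expectations. The second part of Lemma 2 gives
$$m_{\ell'}^N\,\big(1-(1-\rho^{-2})m_\ell\big)=\rho^{-2}m_\ell+O(\rho^{-3}).$$
With $\zeta=\ell'\xi$ and (7), this becomes
$$m_{\ell'}^N(\xi)\,(1+q_\ell(\zeta))=1+O\big((1+|\zeta|)^3/\rho\big).\tag{9}$$
The form $q_\ell$ does not depend on $N$. Letting $N\to\infty$ and comparing (9) with (8) at a large fixed $|\zeta|$ shows that $q_\ell(\zeta)\ge c|\zeta|^2$ for large $\ell$. Now use (9) for $|\zeta|\le\rho^{1/6}$ and (8) elsewhere. For every $N\ge\ell'$ we get
$$\sup_\xi\big|m_{\ell'}^N(\xi)-(1+q_\ell(\ell'\xi))^{-1}\big|\le C\rho^{-1/3}.\tag{10}$$

One value of $\ell'$ is admissible for all $\tilde\ell\in[\ell,2\ell]$. So (10) gives $\|q_\ell-q_{\tilde\ell}\|\le C\ell^{-c}$, and $q_\ell$ converges at an algebraic rate to a positive definite $q$. Every large $\ell'$ is admissible for some $\ell$, so (10) proves the lemma. Truncating $q$ at $1$ costs at most $\ell'^{-2}$. ∎

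**Proposition 1.** *There is $\alpha\in(0,1)$ such that, for $L_0\ge1$, the event*
$$\mathcal G(L_0)=\big\{\|X_\ell-\bar X_\ell\|\le C(L_0/\ell)^\alpha\ \text{ for all integers }1\le\ell\le N\big\}$$
*has probability at least $1-CN^{2d+1}e^{-cL_0^d}$. Let $N^{-2}\le|\lambda|\le1$, and put $\vartheta=\operatorname{dist}(\lambda,\mathbb R_+)/|\lambda|$ and $\epsilon=(L_0^2|\lambda|)^{\alpha/2}$. On $\mathcal G(L_0)$, if $\vartheta\ge C\epsilon$, then*
$$\|(\mathcal L-\lambda)^{-1}\|\le\frac{24}{\vartheta|\lambda|},\qquad\|(\mathcal L-\lambda)^{-1}-(\bar{\mathcal L}-\lambda)^{-1}\|\le\frac{C\epsilon}{\vartheta^2|\lambda|}.\tag{11}$$

*Proof.* The bound defining $\mathcal G(L_0)$ is trivial for $\ell\le L_0$. For $\ell>L_0$, apply Lemma 2 with $\eta=(L_0/\ell)^{d/A}$, then Lemma 3 and a union bound.

For (11), let $\ell=\lceil|\lambda|^{-1/2}\rceil$ and $\mu=1+\ell^2\lambda$, so that $|\mu|\le5$. We have $(\mathcal L-\lambda)^{-1}=\ell^2X_\ell(1-\mu X_\ell)^{-1}$, and similarly for $\bar{\mathcal L}$. Self-adjointness gives $\|(1-\mu\bar X_\ell)^{-1}\|\le3/\vartheta$. A Neumann series then gives $\|(1-\mu X_\ell)^{-1}\|\le6/\vartheta$. The difference of the resolvents equals $\ell^2(1-\mu X_\ell)^{-1}(X_\ell-\bar X_\ell)(1-\mu\bar X_\ell)^{-1}$. ∎

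## Appendix B. Proof of Theorems 1 and 2 and Corollary 1

We use the following facts (Szegő, 1939, Theorems 7.32.1, 7.32.2 and 8.1.1). We have $|\pi_k|\le1$ on $[-1,1]$ and $|\pi_k|\le Ck^{-d/2}$ on $[-1,0]$. Moreover,
$$|\pi_k(\cos\varphi)|\le C(k\varphi)^{-(d+1)/2}\qquad(0<\varphi\le\pi/2).\tag{12}$$
Finally, locally uniformly in $z$,
$$\pi_k\Big(1-\frac{z^2}{2k^2}\Big)\to2^{d/2}\Gamma(\tfrac d2+1)\,z^{-d/2}J_{d/2}(z).\tag{13}$$
For $z^2=\langle\zeta,Q\zeta\rangle$, the limit is $\hat u(1,\zeta)$ (Berthier and Li, 2022, Proposition 2).

### B.1. Proof of Theorem 1

Take $b=\alpha/(4d+8)$ and $T=L^2$. Put $f(\lambda)=p_k((1-\lambda)^T)$, so that $P_{k,L}(W)=f(\mathcal L)$.

**The polynomial off the real axis.** The trigonometric polynomials $\pi_m(\cos\varphi)$ and $\sin(\varphi/2)\pi_m(\cos\varphi)$ are bounded on $\mathbb R$ by $1$ and $C/m$. Their exponential types are $m$ and $m+\frac12$. Hence, for $|\operatorname{Re}\varphi|\le\pi$ and $|\operatorname{Im}\varphi|\le1$,
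$$|\pi_m(\cos\varphi)|\le e^{m|\operatorname{Im}\varphi|}\min\Big(1,\frac C{m|\varphi|}\Big).$$
For $m=k_j$, the minimum is at most $1/e$ as soon as $j\le ck|\varphi|^{1+b}$. Therefore
$$|p_k(\cos\varphi)|\le\exp\big(1+K_0k|\operatorname{Im}\varphi|-ck|\varphi|^{1+b}\big).\tag{14}$$

**A contour.** Write $\lambda=s^2/T$ with $\operatorname{Re}s\ge0$. Let $\mathcal U=\mathcal U_1\cup\mathcal U_2$, where
$$\mathcal U_1=\{|s|\le H,\ |\operatorname{Im}s|\le k^{-1}+\delta|s|^{1+b}\},\qquad\mathcal U_2=\{|s|\ge H,\ |1-\lambda|\le1-\tfrac{c_0}2|\lambda|\}.$$
On $\mathcal U_2$ we have $|(1-\lambda)^T|\le e^{-c_0H^2/2}$. We fix $H$ large. The corresponding angle $\varphi$ is then so close to $\pi/2$ that (14) gives $|f|\le Ce^{-ck}$ on $\mathcal U_2$.

Near $[-H,H]$, the equation $\cos\varphi(s)=(1-s^2/T)^T$ defines an odd analytic function, real on the real axis. It satisfies $|\varphi(s)|\asymp|s|$ and $|\operatorname{Im}\varphi(s)|\le C|\operatorname{Im}s|$. These bounds are uniform in large $T$, because $(1-s^2/T)^T\to e^{-s^2}$. We fix $\delta$ small. Then (14) gives
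$$|f(\lambda)|\le C\exp(-ck|s|^{1+b})\quad\text{on }\mathcal U_1.\tag{15}$$

We work on $\mathcal G(\delta'L)$, for a small constant $\delta'$. A point $\lambda$ that is not interior to $\mathcal U$ is of one of two types.

- It satisfies $|s|\ge H$ and $|1-\lambda|\ge1-\frac{c_0}2|\lambda|$. Its distance to the set (5), which contains $[0,1]$, is then at least $c|\lambda|$. The resolvents of $\mathcal L$ and $\bar{\mathcal L}$ are bounded by $C/|\lambda|$.
- It satisfies $1/k\le|s|\le H$ and $\vartheta\ge|\operatorname{Im}s|/|s|\ge(k|s|)^{-1}+\delta|s|^b$. Here $\epsilon=(\delta'|s|)^\alpha$ and $b\le\alpha$, so (11) applies if $\delta'$ is small enough.

Both spectra thus lie inside $\mathcal U$. At points of the second type, the resolvents differ by at most $C|s|^\alpha(k|s|)^2/|\lambda|$.

**Comparison with the homogenized operator.** Let $g(\lambda)=(1+R^2\lambda)^\nu f(\lambda)$ with $\nu\in\{0,d+1\}$. Note that $R^2\lambda=k^2s^2$ and $R\le k^2$. We apply Cauchy's formula on $\partial\mathcal U$. The part where $|s|\ge H$ contributes $O(k^Ce^{-ck})$. In the variable $s$, the remaining part consists of two Lipschitz graphs on which $|s|\asymp k^{-1}+\operatorname{Re}s$. With $s_*=k^{-1/(1+b)}$, (15) gives
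$$\|g(\mathcal L)-g(\bar{\mathcal L})\|\le C\int_{0}^\infty(ks)^{2\nu+2}s^{\alpha-1}e^{-cks^{1+b}}\,ds+Ck^Ce^{-ck}\le C(ks_*)^{2\nu+2}s_*^\alpha\le Ck^{-\alpha/4}.\tag{16}$$
Similarly, $\|g(\bar{\mathcal L})\|\le C(ks_*)^{2\nu}\le Ck^{\alpha/2}$.

The case $\nu=0$ compares $f(\mathcal L)$ and $f(\bar{\mathcal L})$ in operator norm. With $\nu=d+1$, write
$$f(\mathcal L)-f(\bar{\mathcal L})=\big(g(\mathcal L)-g(\bar{\mathcal L})\big)X_R^{d+1}+g(\bar{\mathcal L})\big(X_R^{d+1}-\bar X_R^{d+1}\big).$$
We have $\|X_R-\bar X_R\|\le Ck^{-\alpha}$, and Lemma 1(c) also holds for $\bar X_R$. Telescoping the last difference and using Hölder's inequality for Schatten norms, we get
$$\|f(\mathcal L)-f(\bar{\mathcal L})\|_{\rm HS}\le Ck^{-\alpha/4}(N/R)^{d/2}.\tag{17}$$

**Identification of the limit.** In the variable $\zeta=R\xi$, the symbol of $f(\bar{\mathcal L})$ is $p_k(y)$, where $y=(1-\min(q(\zeta)/R^2,1))^T\in[0,1]$. For bounded $\zeta$, we have $y=1-q(\zeta)/k^2+O(k^{-4})$. Markov's polynomial inequality gives $|1-\pi_m(y)|\le m^2(1-y)$, and $\sum_jk_j^2\le K_0kk_1=o(k^2)$. By (13), the symbol converges to $\hat u(1,\zeta)$ locally uniformly, and uniformly in $L$.

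The symbol is also bounded by $C(1+|\zeta|)^{-(d+1)/2}$. Indeed, $1-y\ge c\min(1,|\zeta|^2/k^2)$, so we can use (12) for $|\zeta|\le k$ and (14) for $k\le|\zeta|\le Ck^2$. Let $\mathcal J$ be the multiplier $\hat u(R,\xi)$. It follows that, as $k\to\infty$ and uniformly in $L$ and $N$,
$$\|f(\bar{\mathcal L})-\mathcal J\|+(R/N)^{d/2}\|f(\bar{\mathcal L})-\mathcal J\|_{\rm HS}\to0.\tag{18}$$
Together with (16), this proves the claim on the operator norm.

It remains to compare $\mathcal J$ with the matrix $u(R,v-w)$, in the norm $(R/N)^{d/2}\|\cdot\|_{\rm HS}$. Let $\chi$ be smooth, even, supported in a fixed ball, and within $\eta$ of $u(1,\cdot)$ in $L^2(\mathbb R^d)$. By convergence of Riemann sums, the matrix $u(R,v-w)$ is within $\eta+o(1)$ of $R^{-d}\chi((v-w)/R)$. By Poisson summation, the latter is within $o(1)$ of the multiplier $\hat\chi(R\xi)$. By Parseval's identity on the continuous torus of side $N/R\ge C$, this multiplier is within $\eta$ of $\mathcal J$. As $\eta$ is arbitrary, (17) and (18) prove (4). ∎

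### B.2. Proof of Corollary 1

Take $L=\lceil C'(\log N)^{1/d}\rceil$, with $C'$ so large that the failure probability in Theorem 1 is at most $1/N$.

For the first two claims, take $k=\lfloor n/(K_0L^2)\rfloor\ge L$, so that $R\asymp n/L$. Claim 2 follows from (4). For claim 1, take $N=\lceil C_0n\rceil$. The event (4) is translation invariant. The expectation of $R^d\|P(W)\mathbf 1_0-u(R,\cdot)\|^2$ on this event is therefore at most $\varepsilon_k$, and we conclude by Markov's inequality.

For claim 3, take $k=\lfloor N/(CL)\rfloor$. All non-zero frequencies satisfy $R|\xi|\ge c$, and $\sup_{|\zeta|\ge c}|\hat u(1,\zeta)|<1$. So $P(W)$ contracts vectors of mean zero by a fixed factor. It preserves means and constants, and its degree is $O(NL)$. ∎

### B.3. Proof of Theorem 2

Take $L=\lfloor n^{1/(d+2)}\rfloor$, $k=\lfloor c'L^d\rfloor$ with $c'\le1/K_0$, and $N=\lceil C_0n\rceil$. The polynomial $p_k$ has degree $O(k)$ and is bounded by $1$ on $[-1,1]$. The absolute values of its coefficients thus sum to at most $e^{Ck}$. As $W^{L^2}$ is a contraction, $\|P(W)\|\le e^{Ck}$ for all weights. By translation invariance,
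$$\mathbb E\|P(W)\mathbf 1_0-u(R,\cdot)\|^2\le\varepsilon_kR^{-d}+CN^{2d+1}e^{Ck-cL^d}.$$
For $c'$ small, the last term is $o(R^{-d})$. ∎

## Appendix C. Vortices

From now on we assume (V). We construct a vortex in the continuum, transfer it to the lattice, and insert it in a typical network.

**Lemma 4.** *There is $\theta=\theta(\Lambda)\in(0,\pi/2)$, tending to $\pi/2$ as $\Lambda\to\infty$, and a compactly supported Lipschitz function $h$ with $|h|\le h_0$, such that*
$$\mathcal A=-\nabla\cdot\big((S+hJ)\nabla\big)\quad\text{on }L^2(\mathbb R^d)$$
*has an isolated eigenvalue $z_0$ with $\theta<\arg z_0<\pi/2$.*

*Proof.* After a linear change of variables and a rescaling of $h$, we may assume $S=\mathrm{Id}$, $h_0=1$ and $\|J\|=\Lambda$. Choose $\zeta\in\mathbb C^d\setminus\{0\}$ with $J\zeta=i\Lambda\zeta$. Then $\zeta\cdot\zeta=0$, so $(\zeta\cdot y)^m$ is a harmonic polynomial.

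Let $h$ be radial, equal to $1$ for $r\le\rho-1$ and to $0$ for $r\ge\rho+1$, with $h'(r)=-r/(2\rho)$ in between. Then
$$\mathcal A=-\Delta+\tfrac1{2\rho}\mathbf 1_{\{|r-\rho|<1\}}\ y\cdot J\nabla .$$
On functions $F(r)(\zeta\cdot y)^m$, the operator $y\cdot J\nabla$ is multiplication by $im\Lambda$. Fix $g>0$ and take $\rho=m\Lambda/(2g)$. In the variable $t=r-\rho$, the restriction of $\mathcal A$ to these functions is unitarily equivalent to $H_m+ig\mathbf 1_{[-1,1]}$, where
$$H_m=-\partial_t^2+\frac{(m+d/2-1)^2-1/4}{(\rho+t)^2}\quad\text{on }(-\rho,\infty).$$
As $m\to\infty$, the potential converges locally uniformly to $4g^2/\Lambda^2$. Let $H_\infty=-\partial_t^2+4g^2/\Lambda^2$.

We look for an eigenfunction of $H_\infty+ig\mathbf 1_{[-1,1]}$ equal to $\cos(wt)$ on $[-1,1]$ and proportional to $e^{-\sigma|t|}$ outside. Here $\sigma^2=-w^2-ig$ and $\operatorname{Re}\sigma>0$. The matching condition is $\cos w=w\sin w/\sigma$. By Rouché's theorem, it has a root $w=\pi/2+o(1)$ as $g\to\infty$. The eigenvalue is
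$$z_\infty=4g^2/\Lambda^2+w^2+ig .$$
Take $g=g_0+\sqrt\Lambda$, with $g_0$ a large absolute constant. Then $\arg z_\infty$ lies in $(0,\pi/2)$ and tends to $\pi/2$ as $\Lambda\to\infty$. Choose $\theta(\Lambda)$ slightly smaller than $\arg z_\infty$.

Let $K_m(z)$ be the compression of $(H_m-z)^{-1}$ to $L^2(-1,1)$. A non-real $z$ is an eigenvalue of $H_m+ig\mathbf 1_{[-1,1]}$ exactly when $1+igK_m(z)$ is not invertible. Since $C_c^\infty(\mathbb R)$ is a core for $H_\infty$, the operators $K_m(z)$ and their adjoints converge strongly. They are uniformly bounded into $H^1(-1,1)$, so they converge in norm, locally uniformly in non-real $z$.

The inverse of $1+igK_m(z)$ is thus uniformly bounded on a small circle around $z_\infty$. If it existed inside the circle for infinitely many $m$, the maximum principle would bound it at $z_\infty$, which is impossible. So for large $m$, $\mathcal A$ has an eigenvalue $z_0$ as close to $z_\infty$ as we wish. It is isolated because $\mathcal A$ is a relatively compact perturbation of $-\Delta$. ∎

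Fix a circle $\Gamma$ centered at $z_0$, of radius at most $|z_0|/2$, which lies in $\{\theta<\arg z<\pi/2\}$ and avoids the spectrum of $\mathcal A$. For real $\ell$, let $\mathcal L^{[\ell]}$ be the operator on the torus with the deterministic weights $\omega^\circ+h(x/\ell)\mathbf e$.

**Lemma 5.** *(a) If $\ell$ and $N/\ell$ are large, then $\|f\|_{1,\ell}\le C\|(\ell^2\mathcal L^{[\ell]}-z)f\|_{-1,\ell}$ for all $z\in\Gamma$ and all $f$.*

*(b) For each $\eta>0$ there is $K_\eta$ such that, if $\ell$ and $N/\ell$ are large, some $f\neq0$ supported in $B(0,K_\eta\ell)$ satisfies $\|(\ell^2\mathcal L^{[\ell]}-z_0)f\|_{-1,\ell}\le\eta\|f\|_{1,\ell}$.*

*Proof.* Consider a sequence with $\ell\to\infty$, $N/\ell\to\infty$ and $\|f_\ell\|_{1,\ell}=1$. Along a subsequence, the multilinear interpolations of $\ell^{d/2}f_\ell(\ell\,\cdot)$ converge weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to some $f$ with $\|f\|_{H^1(\mathbb R^d)}\le C$.

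For $\phi\in C_c^\infty$, put $\phi_\ell=\ell^{-d/2}\phi(\cdot/\ell)$. The difference quotients of $\phi_\ell$ converge strongly and those of $f_\ell$ weakly. On linear functions, the cycles attached to one site contribute the matrix $\sum_{i,j}\omega_iv_{i,j}(v_{i,j}-v_{i,j+1})^\top$. For $\omega=\omega^\circ+h\mathbf e$, this is $S+hJ$ plus a constant antisymmetric matrix, whose contribution integrates to zero. Hence
$$\langle\phi_\ell,\ell^2\mathcal L^{[\ell]}f_\ell\rangle\to\langle\phi,\mathcal Af\rangle,\qquad\langle f_\ell,\ell^2\mathcal L^{[\ell]}\phi_\ell\rangle\to\langle f,\mathcal A\phi\rangle .\tag{19}$$
The second limit shows that $\limsup\|(\ell^2\mathcal L^{[\ell]}-z_0)\phi_\ell\|_{-1,\ell}\le C\|(\mathcal A-z_0)\phi\|_{H^{-1}}$. Taking $\phi$ close in $H^1$ to the eigenfunction proves (b).

If (a) fails, there is such a sequence with $\|(\ell^2\mathcal L^{[\ell]}-z_\ell)f_\ell\|_{-1,\ell}\to0$ and $z_\ell\to z\in\Gamma$. By (19), $\mathcal Af=zf$, so $f=0$. Test the equation against $\chi(\cdot/\ell)f_\ell$, where $\chi\ge0$ is a smooth cutoff equal to $1$ on the support of $h$. Since $f_\ell\to0$ locally in $L^2$, we find that $\ell Df_\ell\to0$ in $\ell^2$ on the support of $h(\cdot/\ell)$.

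Therefore $\|(\ell^2\mathcal L^\circ-z_\ell)f_\ell\|_{-1,\ell}\to0$, where $\mathcal L^\circ$ has the constant weights $\omega^\circ$. Its symbol is $\lambda^\circ(\xi)=\langle\xi,S\xi\rangle+O(|\xi|^3)$, with real part at least $c|\xi|^2$. Thus $|\ell^2\lambda^\circ(\xi)-z_\ell|\ge c(1+\ell^2|\xi|^2)$ for large $\ell$. This contradicts $\|f_\ell\|_{1,\ell}=1$. ∎

**Lemma 6.** *Let $N$ be large and $\log N\le\ell\le\sqrt N$. With probability at least $3/4$, the weights in $B(0,C\ell)$ can be changed, within $\Omega$, so that $\mathcal L$ has an eigenvalue $\lambda$ with*
$$|\lambda|=|z_0|/\ell^2,\qquad\theta<\arg\lambda<\pi/2 .$$

*Proof.* We join the vortex to the random medium through a slowly varying layer. Let $K$ be a large integer, to be fixed before $N$. Let $\ell'\in[\ell/2,2\ell]$ and $z\in\Gamma$. We use the identity
$$(\ell'^2\mathcal L-z)^{-1}=X_{\ell'}+(1+z)X_{\ell'}^2+(1+z)^2X_{\ell'}(\ell'^2\mathcal L-z)^{-1}X_{\ell'}.\tag{20}$$
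With (6), it turns an $\ell^2$ bound on a resolvent into a bound from $\|\cdot\|_{-1,\ell}$ to $\|\cdot\|_{1,\ell}$.

For $0\le j<K$, let $\mathcal L_j$ have the i.i.d. weights $(1-j/K)\omega+(j/K)\omega^\circ$. Let $\mathcal L_K=\mathcal L^{[\ell']}$. Apply Proposition 1 to each of the first $K$ laws, with $L_0=(\log N)^{2/3}=o(\ell)$, and apply Lemma 5(a) to $\mathcal L_K$. With probability at least $3/4$, for all $j$, $\ell'$, $z$ and $f$,
$$\|f\|_{1,\ell}\le C_1\|(\ell'^2\mathcal L_j-z)f\|_{-1,\ell}.\tag{21}$$
The constant $C_1$ does not depend on $K$, because the first constant in (11) is absolute.

Let $t(x)$ be $2-|x|/(K^2\ell)$, truncated to $[0,1]$. Let $\mathcal L_*$ have the weights
$$(1-t(x))\,\omega(x)+t(x)\,\omega^\circ+h(x/\ell')\,\mathbf e .$$
For large $K$ they lie in $\Omega$, and they equal $\omega$ outside $B(0,2K^2\ell)$. Put $\chi_j(x)=\chi(Kt(x)-j)$, where $\chi(s)=\cos(\pi s/2)\mathbf 1_{\{|s|\le1\}}$. Then $\sum_{j=0}^K\chi_j^2=1$, and each $\chi_j$ is $C/(K\ell)$-Lipschitz.

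Let $V_j$ be the support of $\chi_j$, enlarged by a constant depending on the cycles. These sets have bounded overlap. On $V_j$, the weights of $\mathcal L_*$ and $\mathcal L_j$ differ by $O(1/K)$. The discrete product rule therefore gives
$$\ell'^2\|\mathcal L_j(\chi_jf)-\chi_j\mathcal L_*f\|_{-1,\ell}\le\frac CK\|\mathbf 1_{V_j}D_\ell f\|.$$
Applying (21) to each $\chi_jf$, we obtain
$$\|f\|_{1,\ell}^2\le C\sum_j\|\chi_jf\|_{1,\ell}^2\le C\|(\ell'^2\mathcal L_*-z)f\|^2+\frac C{K^2}\|f\|_{1,\ell}^2 .$$
For large $K$, the resolvent of $\ell'^2\mathcal L_*$ is thus bounded on $\Gamma$ by a constant independent of $K$.

If $\Gamma$ enclosed no eigenvalue, this bound would also hold at $z_0$, by the maximum principle. Through (20), this contradicts Lemma 5(b), once we fix $\eta$ small and then $K^2>4K_\eta$.

So for every $\ell'\in[\ell/2,2\ell]$, the matrix $\ell'^2\mathcal L_*$ has an eigenvalue inside $\Gamma$ and none on $\Gamma$. It depends continuously on $\ell'$, so it has a continuous branch of eigenvalues $z(\ell')$ inside $\Gamma$. The modulus of $z(\ell')/\ell'^2$ is larger than $|z_0|/\ell^2$ at $\ell'=\ell/2$ and smaller at $\ell'=2\ell$. The intermediate value theorem concludes the proof. ∎

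## Appendix D. Proof of Theorem 3

Set $\beta=\pi/(2\pi-2\theta)\in(\frac12,1)$ and $\kappa=2\beta-1$. Claim 2 follows from claim 1 with the largest admissible $N$, since $\mathcal E=\mathbb E\,\mathcal E_N$.

In claim 1, we may assume $\log N\ge(\log n)^{d+2}$, as (2) suffices otherwise. We may also assume $\mathbb P(\mathcal E_N(P)\le1)\ge1/2$, as the claimed bound is less than $1$. With a small constant $c'$, put
$$F(\lambda)=P(1-\lambda),\qquad N_1=\lceil C_0n\rceil,\qquad L=\Big(\frac{c'\log N}{\log n}\Big)^{1/d},\qquad B=2d\log N .$$
For large $n$ we have $2\log N_1\le L\le\sqrt{N_1}$.

**The polynomial is not large at the eigenvalues of vortices.** On the torus of side $N$, at least $(N/2N_1)^d$ of the variables $\|P(W)\mathbf 1_v\|^2$ are independent. With probability at least $1/2$, they are all at most $N^d$. Each one therefore exceeds $N^d$ with probability at most $(2N_1/N)^d$. We now move to the torus of side $N_1$, and set $\Phi=\|P(W)\|_{\rm HS}^2$. A union bound gives $\mathbb P(\Phi>N^{2d})\le1/N$.

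Let $\log N_1\le\ell\le L$. With probability at least $1/2$, the conditional probability of $\{\Phi>N^{2d}\}$, given the weights outside $B(0,C\ell)$, is at most $2/N$. Choose a configuration for which this holds together with the conclusion of Lemma 6, and freeze its outer weights.

Then $\Phi$ is a non-negative polynomial in $m\le C\ell^d$ inner weights, of degree at most $2n$ in each. By Markov's polynomial inequality, its partial derivatives are at most $Cn^2\max\Phi$. So $\Phi\ge\frac12\max\Phi$ on a box with sides $c/(mn^2)$. By (V), this box has probability at least $\exp(-C\ell^d\log n)$, which exceeds $2/N$ if $c'$ is small. Hence $\max\Phi\le2N^{2d}$.

In particular, $|F(\lambda)|^2\le2N^{2d}$ at the eigenvalue of Lemma 6. Since $\mathcal L$ is real, the same holds at its conjugate. Put $r_0=|z_0|/L^2$ and $r_1=|z_0|/(\log N_1)^2$. We have proved that the subharmonic function
$$G=(\log|F|-B)_+$$
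vanishes at two points of every circle $|\lambda|=r\in[r_0,r_1]$. These points cut the circle into arcs of angle at most $2\pi-2\theta=\pi/\beta$.

**Growth of the polynomial.** Write $F(\lambda)=a\prod_j(\lambda-\lambda_j)$. For each $r\in[r_1/2,r_1]$, we have $\log|a|+\sum_j\log\big|r-|\lambda_j|\big|\le B$. The average of $\log\big|r-|\lambda_j|\big|$ over this interval is at least $\log(2+|\lambda_j|)-C\log(1/r_1)$. Therefore
$$G(\lambda)\le Cn\log n\qquad(|\lambda|\le2).\tag{22}$$

We improve this near zero by Carleman's method. Let $\mu(t)^2=\int_0^{2\pi}G(e^{t+i\varphi})^2\,d\varphi$. The function $G^2$ is locally $C^{1,1}$ and $\Delta G^2=2|\nabla G|^2$, so $\mu$ is non-decreasing. Where $\mu>0$ and $e^t\in[r_0,r_1]$, the Cauchy–Schwarz inequality and Wirtinger's inequality on the two arcs give, almost everywhere,
$$\mu\mu''+\mu'^2=\int_0^{2\pi}\big((\partial_tG)^2+(\partial_\varphi G)^2\big)d\varphi\ge\mu'^2+\beta^2\mu^2 .$$
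Thus $\mu''\ge\beta^2\mu$. Comparison with a hyperbolic cosine gives $\mu(\log r)\le2(r/r_1)^\beta\mu(\log r_1)$ for $r\in[r_0,r_1]$. By subharmonicity, $G\le C\mu(\log r)$ on $\{|\lambda|\le r/2\}$. Together with (22), this yields
$$G(\lambda)\le Cn(\log n)^3(L^{-2}+|\lambda|)^\beta\qquad(|\lambda|\le2).$$
The upper bound on $N$ implies $\log N\le nL^{-2\beta}$. With $k=Cn(\log n)^3L^{-2\beta}\ge B$, we conclude that
$$\log|F(\lambda)|\le k(1+L^2|\lambda|)\qquad(|\lambda|\le2).\tag{23}$$

**A polynomial with this growth cannot spread mass.** We finally work on $\mathbb Z^d$, with arbitrary weights in $\Omega$. Define
$$\tilde F(\lambda)=F(\lambda)e^{-C_*kL^2\lambda},\qquad y=\tilde F(\mathcal L)\mathbf 1_0 .$$
The semigroup of $\mathcal L$ is doubly stochastic. Hence $\sum_vy(v)=1$ and $\|y\|\le\|P(W)\mathbf 1_0\|$.

Let $\psi(v)=c\min(|v|,M)/L$. By Lemma 1(a) and (23), $|\tilde F|\le e^{Ck}$ on the numerical range of $e^\psi\mathcal Le^{-\psi}$. Crouzeix's theorem (2007) states that the norm of a polynomial of a bounded Hilbert space operator is at most $11.08$ times the supremum of the polynomial on the numerical range. It extends to entire functions by Taylor approximation. Applying it and letting $M\to\infty$, we get
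$$\sum_ve^{2c|v|/L}|y(v)|^2\le e^{Ck}.$$
Since $k\ge\log L$, the Cauchy–Schwarz inequality gives $\sum_{|v|>C'kL}|y(v)|\le1/2$ for a large constant $C'$. The ball of radius $C'kL$ thus carries $\ell^1$ mass at least $1/2$. A second application of Cauchy–Schwarz gives
$$\|P(W)\mathbf 1_0\|^2\ge\|y\|^2\ge c(kL)^{-d}\ge c\,n^{-d}L^{d\kappa}(\log n)^{-3d}\ge c\,n^{-d}(\log N)^\kappa(\log n)^{-3d-1}.$$
This holds for all weights, and in particular for the periodic ones. It therefore bounds every column of $P(W)$ on the torus of side $N$, which proves claim 1. ∎
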